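\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}

\begin{frontmatter}

\title{Memory-Type Null Controllability of One-Dimensional Degenerate
Parabolic Equations without Carleman Estimates: Sufficient Conditions and
Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

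\begin{abstract}
We consider one-dimensional non-autonomous parabolic equations with a Volterra
memory term and weak or strong boundary degeneracy ($K<2$), in divergence and
non-divergence form. Jha and George announced memory-type null controllability
for bounded kernels and moving control regions compactly contained in the
interval. We show that this is false in that generality, and we give a short
proof of a corrected statement. We assume that the control region contains a
strip moving continuously across the closed interval. We also assume that the
kernel either is separable or has a leading term at the final time, with a
linear independence condition in each case. This covers all real-analytic
kernels, whereas the conclusion fails for some $C^\infty$ kernels. The proof
uses cut-off functions, a scalar equation and the Fredholm alternative. It
needs no Carleman estimate and no earlier controllability result.
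\end{abstract}

\begin{keyword}
Degenerate parabolic equation \sep Memory-type null controllability \sep
Moving control \sep Fredholm alternative
\MSC[2020] 93B05 \sep 35K65 \sep 45K05 \sep 93C20
\end{keyword}

\end{frontmatter}

\section{Introduction}

Null controllability of parabolic equations is usually proved through Carleman
estimates \cite{FI,LR}. For a diffusion coefficient that vanishes at the
boundary, such estimates were obtained in \cite{ACF} in divergence form and in
\cite{CFR} in non-divergence form. An extension to time-dependent diffusion,
due to Akil, Fragnelli and Ismail, is discussed in \cite{JG}.

\medskip

A memory term changes the picture. With a fixed control region, null
controllability generally fails \cite{GI,SV}, although it survives for kernels
that decay very fast at the final time \cite{AF}. Building on the moving
controls of \cite{CRZ}, Chaves-Silva, Zhang and Zuazua \cite{CZZ} introduced
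\emph{memory-type null controllability}, in which both the state and a memory
integral are brought to zero. They proved it for the heat equation with kernels
of the form $e^{ct}\times$polynomial, using Carleman estimates with moving
weights; see also \cite{JG0} for sums of exponentials. The case of analytic
kernels was raised as an open problem in \cite[Section~2]{LZZ}. For analytic
convolution kernels, Wang, Zhang and Zuazua \cite{WZZ1,WZZ2} decomposed the flow
and characterized the moving regions from which the state alone can be
controlled.

\medskip

Jha and George \cite{JG} announced memory-type null controllability for
non-autonomous degenerate equations, by way of new Carleman estimates. The
version of \cite{JG} available to us consists of an introduction and contains
no numbered theorem or proof. We therefore take as its main theorem the
assertion made in its formulas (3)--(8), which we now recall. Our purpose is to
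correct this assertion and to prove the corrected form by elementary means.

\subsection{Weak and Strong Degeneracy}

Throughout, $T>0$ is arbitrary, $a\in C([0,1])\cap C^1((0,1))$, and $a>0$ in
$(0,1)$. The function $a$ may vanish at one, both or neither of the endpoints.

\begin{definition}\label{def:deg}
At each endpoint $x_0$ with $a(x_0)=0$ we require, for some $K\in[0,2)$,
\[
(x-x_0)a'(x)\le K a(x)\qquad\text{for $x$ near $x_0$}.
\]
We call $a$ \emph{weakly degenerate} (WD) at $x_0$ if $1/a$ is integrable near
$x_0$, and \emph{strongly degenerate} (SD) otherwise.
\end{definition}

This includes the coefficients of \cite{ACF,JG}. The model $|x-x_0|^K$ is (WD)
for $0<K<1$ and (SD) for $1\le K<2$.

Let $b$ be measurable with $0<b_0\le b\le b_1$; in \cite{JG} it is also
Lipschitz. Let $M(t,s)$, $0\le s\le t\le T$, and $\widetilde M(t)$,
$0\le t\le T$, be bounded Borel functions, and put
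\[
\cM u(t)=\int_0^t M(t,s)u(s)\,ds,\qquad k(s)=\widetilde M(T-s).
\]
For $i=1,2$ we consider
\[
(P_i)\qquad
\begin{cases}
u_t-\mathcal A_i(t)u+\cM u=f\chi_{\omega(t)} &\text{in }(0,T)\times(0,1),\\
u(0)=u_0,
\end{cases}
\]
where
\[
\mathcal A_1(t)u=b(t)a(x)u_{xx},\qquad \mathcal A_2(t)u=b(t)(a(x)u_x)_x,
\]
and the set $\{(t,x):x\in\omega(t)\}$ is measurable. The boundary condition is
$au_x=0$ at an (SD) endpoint when $i=2$, and $u=0$ in all other cases. The state
space $H$ is $L^2((0,1);dx/a)$ for $i=1$ and $L^2(0,1)$ for $i=2$. Its norm is
$\|\cdot\|$.

\begin{definition}
Problem $(P_i)$ is \emph{memory-type null controllable} if there is $C>0$ such
that every $u_0\in H$ admits a control $f$ with
\begin{equation}\label{eq:goal}
u(T)=0,\qquad \int_0^T k(s)u(s)\,ds=0,\qquad
\|f\|_{L^2(0,T;H)}\le C\|u_0\|.
\end{equation}
\end{definition}

\subsection{Main Results}

In \cite{JG} this property is asserted for a bounded kernel and a moving region
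$\omega(t)\subset\subset(0,1)$ that sweeps the interval. \emph{We do not prove
it in that generality, because it is false.} Both the region and the kernel can
obstruct it.

\begin{proposition}\label{prop:no}
Let $i\in\{1,2\}$.
\begin{enumerate}
\item[(i)] Let $b$ and $\widetilde M$ be Lipschitz, with $\widetilde M(T)\ne0$.
If $(P_i)$ is memory-type null controllable, then
\[
\tau(x):=\int_0^T k(t)^2\chi_{\omega(t)}(x)\,dt
\]
has a positive essential infimum on $(0,1)$. This never holds when
$\omega(t)\subset\subset(0,1)$ for all $t$.
\item[(ii)] Let $a=x^K$ with $0<K<2$, let $b=1$, and let
$\omega(t)=\{x\in(0,1):|x-t/T|<1/8\}$. There are a $C^\infty$ kernel $M$ and a
datum $u_0\in H$ for which no control gives $u(T)=0$.
\end{enumerate}
\end{proposition}

Part (i) applies, for instance, to $M=\widetilde M=1$. Part (ii) shows that
boundedness of $M$ is insufficient even when the region reaches the endpoints,
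however $\widetilde M$ is chosen. We therefore make two assumptions.

\begin{assumption}[Sweeping]\label{as:G}
There are $\delta>0$ and a continuous map $\gamma$ of $[0,T]$ onto $[0,1]$ such
that $\omega(t)\supset\{x\in(0,1):|x-\gamma(t)|<\delta\}$ for all $t$.
\end{assumption}

The curve $\gamma$ need not be monotone. We call finitely many functions on
$(0,T)$ \emph{locally independent} if no nontrivial linear combination of them
vanishes almost everywhere on an open subinterval.

\begin{assumption}[Kernel]\label{as:M}
One of the following holds.
\begin{enumerate}
\item[(M1)] $M(t,s)=\sum_{\nu=1}^r p_\nu(t)q_\nu(s)$, where $p_\nu,q_\nu$ are
bounded, $q_1,\dots,q_r$ are locally independent, and $k$ lies in their span.
\item[(M2)] $M(t,s)=p(t)k(s)+(T-t)^nN(t,s)$, where $n\ge0$, the functions $p,N$
are bounded, the limit $m(s)=\lim_{t\to T}N(t,s)$ exists for almost every $s$,
and $k,m$ are locally independent.
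\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $a$ and $b$ be as above. Under Assumptions~\ref{as:G} and~\ref{as:M}, both
$(P_1)$ and $(P_2)$ are memory-type null controllable.
\end{theorem}

With $p=0$ and $n=0$, condition (M2) admits any bounded kernel whose limit at
$t=T$ exists and is locally independent of $k$. With $p=1$ and $n=1$, it admits
$M(t,s)=\widetilde M(t-s)$ for any Lipschitz $\widetilde M$ that is not of the
form $ce^{\alpha t}$, $c,\alpha\in\R$, on any interval. For analytic kernels
there is nothing to check.

\begin{corollary}\label{cor:an}
Under Assumption~\ref{as:G}, let $M$ and $\widetilde M$ be real-analytic near
$\{0\le s\le t\le T\}$ and $[0,T]$, respectively. Then $(P_1)$ and $(P_2)$ are
memory-type null controllable.
\end{corollary}

For $a=b=1$ this gives, in one dimension, the controllability for analytic
kernels asked about in \cite[Section~2]{LZZ}. It does not concern memory in the
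principal part. By Proposition~\ref{prop:no}(ii), ``analytic'' cannot be
replaced by ``$C^\infty$''. We do not claim that Assumption~\ref{as:M} is
necessary, and we do not characterize all controllable bounded kernels.

\medskip

The proof has two independent parts. Each treats both forms of the operator and
all types of degeneracy at once.

First, under (M1) we write the controlled solution explicitly, by switching off
the free solution as the strip passes. Gluing solutions with cut-offs is a
classical device; see \cite{CMV} for degenerate equations. The additional step
here is to cancel the memory integrals during each switch.

Second, under (M2) we reduce \eqref{eq:goal} to a moment problem, in the spirit
of \cite{FR}, and show that it is of Fredholm type. The persistence of a
non-smoothing part of the flow at high frequencies, and its use in a
compactness argument, come from \cite{WZZ1,WZZ2}; we need only its leading term.
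We then find an eigenvector in a finite-dimensional space of unobserved
solutions. This is the argument of \cite{BLR}, with the spatial operator in
place of $\partial_t$. Obstructions related to Proposition~\ref{prop:no} appear
in \cite{WZZ2,SV}.

\medskip

Section~\ref{sec:prelim} sets up the spaces and the cut-offs, and
Section~\ref{sec:wp} treats well-posedness. Sections~\ref{sec:M1}
and~\ref{sec:M2} prove Theorem~\ref{thm:main} under (M1) and (M2),
respectively, and the latter ends with Corollary~\ref{cor:an}.
Section~\ref{sec:no} proves Proposition~\ref{prop:no}. One scalar lemma is
proved in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted Spaces}

Put $(\rho,\sigma)=(1/a,1)$ if $i=1$ and $(\rho,\sigma)=(1,a)$ if $i=2$. Then
$H=L^2((0,1);\rho\,dx)$ and
\[
\mathcal A_i(t)=b(t)A,\qquad Au=\rho^{-1}(\sigma u_x)_x .
\]
Let $V$ be the space of $u\in H^1_{\rm loc}(0,1)$ with
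\[
\|u\|_V^2:=\|u\|^2+\int_0^1\sigma u_x^2\,dx<\infty
\]
that vanish at each endpoint near which $1/\sigma$ is integrable. As usual,
$-A$ is the nonnegative self-adjoint operator on $H$ defined by the form
$\int\sigma u_xv_x\,dx$ on $V$. The condition $au_x=0$ at an (SD) endpoint is
the natural boundary condition of this form. We also regard $A$ as a map
$V\to V'$.

\begin{lemma}\label{lem:compact}
There is $g\in L^1(0,1)$ such that $\rho u^2\le g\|u\|_V^2$ for all $u\in V$.
The embedding $V\subset H$ is compact.
\end{lemma}

\begin{proof}
Integrating the inequality in Definition~\ref{def:deg} gives
$a\ge c|x-x_0|^K$ near a degenerate endpoint. Since $K<2$, the function
$x(1-x)/a$ is integrable. The Cauchy--Schwarz inequality shows that we may take
\[
g(x)=\frac{x(1-x)}{a(x)}\quad(i=1),\qquad
g(x)=C\Big(1+\Big|\int_{1/2}^x\frac{dy}{a(y)}\Big|\Big)\quad(i=2).
\]
The second function is integrable by Fubini's theorem. A bounded sequence in
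$V$ has a subsequence converging locally uniformly in $(0,1)$, hence in $H$ by
dominated convergence.
\end{proof}

Thus $H$ has an orthonormal basis $(e_j)$ with $-Ae_j=\lambda_je_j$ and
$0\le\lambda_j\to\infty$. We write $u_j=\langle u,e_j\rangle$. By uniqueness for
ordinary differential equations, an eigenfunction of $A$ cannot vanish on an
interval.

\subsection{Cut-Off Functions}

A \emph{cut-off} is a function $\theta\in C^\infty([0,1])$ that is constant near
$0$ and near $1$. For $u\in V$, integration by parts gives
\[
A(\theta u)=\theta Au+[A,\theta]u,\qquad
[A,\theta]u=\rho^{-1}\big(2\sigma\theta'u_x+(\sigma\theta')'u\big).
\]
The coefficients of $[A,\theta]$ are continuous and supported in
$\operatorname{supp}\theta'\subset\subset(0,1)$. Hence $[A,\theta]:V\to H$ is
bounded, and multiplication by $\theta$ is bounded on $H$, $V$, $V'$ and $D(A)$.

In proving Theorem~\ref{thm:main} we may shrink the control region, so there we
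take $\omega(t)=\{x\in(0,1):|x-\gamma(t)|<\delta\}$.

\begin{lemma}\label{lem:cut}
Under Assumption~\ref{as:G} there are times $0\le t_0<\dots<t_L\le T$ and
cut-offs $\eta_0=1,\eta_1,\dots,\eta_L=0$ with the following property. If
$t\in I_\ell:=(t_{\ell-1},t_\ell)$, then $\theta_\ell:=\eta_{\ell-1}-\eta_\ell$
and $\eta_\ell'$ are supported in $\{x:|x-\gamma(t)|<\delta\}$.
\end{lemma}

\begin{proof}
Reflecting $x$ if necessary, choose $t_0<t_L$ with $\gamma(t_0)=0$ and
$\gamma(t_L)=1$. Subdivide $[t_0,t_L]$ so that $\gamma$ oscillates by less than
$\delta/4$ on each piece. For $0<\ell<L$ choose a cut-off with
\[
\eta_\ell(x)=0\ \text{ if }x\le\gamma(t_\ell)-\delta/2,\qquad
\eta_\ell(x)=1\ \text{ if }x\ge\gamma(t_\ell)+\delta/2 .
\]
On $[0,1]$, the constants $\eta_0=1$ and $\eta_L=0$ satisfy these conditions
too. For $t\in I_\ell$, the functions $\eta_{\ell-1}$ and $\eta_\ell$ then both
equal $0$ for $x\le\gamma(t)-3\delta/4$ and both equal $1$ for
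$x\ge\gamma(t)+3\delta/4$.
\end{proof}

Note that $\sum_\ell\theta_\ell=1$. We also need functions of time. Let
$q=(q_1,\dots,q_r)^\top$ have bounded, locally independent components. The map
$\psi\mapsto\int\psi q\,dt$ from $C_c^\infty(I_\ell)$ to $\R^r$ is onto, since no
nonzero vector is orthogonal to its range. So there are
\begin{equation}\label{eq:psi}
\psi_\ell\in C_c^\infty(I_\ell;\R^r)\qquad\text{with}\qquad
\int_0^T\psi_\ell\,q^\top dt=\mathrm{Id}.
\end{equation}

\section{Well-Posedness}\label{sec:wp}

Write $\cL u=u_t-bAu+\cM u$ and
$W=L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H)$.

\begin{proposition}\label{prop:wp}
For $u_0\in H$ and $f\in L^2(0,T;H)$ there is a unique $u\in W$ with $\cL u=f$
and $u(0)=u_0$, and $\|u\|_W\le C(\|u_0\|+\|f\|_{L^2(0,T;H)})$. If $f=0$ and
$\beta\in L^\infty(0,T)$, then
\begin{equation}\label{eq:avg}
\Big\|\int_0^T\beta u\,dt\Big\|_{D(A)}\le C\|\beta\|_\infty\|u_0\|.
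\end{equation}
\end{proposition}

\begin{proof}
The coefficients of $u$ must solve the scalar Volterra equations
\begin{equation}\label{eq:mode}
u_j'+\lambda_jbu_j+\cM u_j=f_j,\qquad u_j(0)=u_{0,j},
\end{equation}
which are uniquely solvable. Any finite sum $u=\sum u_je_j$ satisfies
\[
\frac12\frac{d}{dt}\|u\|^2+b_0\int_0^1\sigma u_x^2\,dx
\le\|u\|\Big(\|f\|+\|M\|_\infty\int_0^t\|u(s)\|\,ds\Big),
\]
with $f$ replaced by the corresponding finite sum. By Gronwall's lemma and the
equation, the series converges in $W$ with the stated bound.

If $f=0$, the same estimate gives $|u_j(t)|\le C|u_{0,j}|$. For $\lambda_j>0$,
Duhamel's formula then gives
$|u_j(t)|\le(e^{-b_0\lambda_jt}+C/\lambda_j)|u_{0,j}|$. Thus
$(1+\lambda_j)\int_0^T|u_j|\,dt\le C|u_{0,j}|$ for all $j$, which implies
\eqref{eq:avg}.
\end{proof}

\section{Controllability for Separable Kernels}\label{sec:M1}

\begin{proof}[Proof of Theorem~\ref{thm:main} under {\rm(M1)}]
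Let $v$ solve $\cL v=0$, $v(0)=u_0$. Take $\psi_\ell$ from \eqref{eq:psi}, and
choose smooth functions $\zeta_\ell(t)$ equal to $1$ for $t\le t_{\ell-1}$ and
to $0$ for $t\ge t_\ell$. Set
\[
h_\ell=\int_0^Tq\,\zeta_\ell v\,dt,\qquad
v^\ell=\zeta_\ell v-\psi_\ell\cdot h_\ell,\qquad
u=\sum_{\ell=1}^L\theta_\ell v^\ell .
\]
By \eqref{eq:avg}, $h_\ell\in D(A)^r$. Hence $v^\ell\in W$, and
\[
\cL v^\ell=\zeta_\ell'v+\cM v^\ell-\zeta_\ell\cM v
-\psi_\ell'\cdot h_\ell+b\,\psi_\ell\cdot Ah_\ell\in L^2(0,T;H),
\]
with both norms at most $C\|u_0\|$.

We have $v^\ell=v$ on $[0,t_{\ell-1}]$ and $v^\ell=0$ on $[t_\ell,T]$, and
\eqref{eq:psi} gives $\int_0^Tq\,v^\ell dt=0$. By (M1), it follows that
$\cM v^\ell=0$ after $t_\ell$ and that $\int_0^Tkv^\ell dt=0$. Therefore
$\cL v^\ell=0$ for $t\notin I_\ell$, and
\[
u(0)=u_0,\qquad u(T)=0,\qquad\int_0^Tku\,dt=0 .
\]

Since $\cM$ commutes with multiplication by functions of $x$,
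\[
f:=\cL u=\sum_{\ell}\big(\theta_\ell\cL v^\ell-b[A,\theta_\ell]v^\ell\big),
\qquad \|f\|_{L^2(0,T;H)}\le C\|u_0\| .
\]
It remains to locate the support of $f$. For $t<t_0$ all $v^\ell$ equal $v$ and
$\sum\theta_\ell=1$, so $f=0$. For $t>t_L$ every term vanishes. For
$t\in I_\ell$, the terms of index less than $\ell$ vanish, and those of index
greater than $\ell$ add up to $-b[A,\eta_\ell]v$. Thus
\[
f=\theta_\ell\cL v^\ell-b[A,\theta_\ell]v^\ell-b[A,\eta_\ell]v
\qquad(t\in I_\ell).
\]
By Lemma~\ref{lem:cut}, this vanishes outside $\omega(t)$.
\end{proof}

\section{Controllability for Kernels with a Leading Term}\label{sec:M2}

Assume (M2) and put $q=(k,m)^\top$. For $\lambda\ge0$, the adjoint of
\eqref{eq:mode} is the following equation for a function $\varphi$ and a
constant $z$:
\begin{equation}\label{eq:adj}
\varphi'=\lambda b\varphi+F,\qquad
F(t)=zk(t)+\int_t^TM(s,t)\varphi(s)\,ds .
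\end{equation}
Its solutions $(\varphi,z)$ form a two-dimensional space, parametrized by
$(\varphi(T),z)\in\R^2$. For $\lambda=\lambda_j$, multiplying \eqref{eq:mode} by
$\varphi$ and integrating gives
\begin{equation}\label{eq:dual}
\int_0^Tf_j\varphi\,dt+u_{0,j}\varphi(0)=\varphi(T)u_j(T)-z\int_0^Tku_j\,dt .
\end{equation}

\begin{lemma}\label{lem:scalar}
For each $\lambda$ there is a basis $(\phi_\lambda^1,z_\lambda^1)$,
$(\phi_\lambda^2,z_\lambda^2)$ of solutions of \eqref{eq:adj} such that
$\phi_\lambda=(\phi^1_\lambda,\phi^2_\lambda)^\top$ has the following properties
as $\lambda\to\infty$. It stays bounded on $[0,T']$ for every $T'<T$, and
$b\phi_\lambda\to q$ in the sense of distributions on $(0,T)$.
\end{lemma}

The lemma is proved in Section~\ref{sec:app}.

\begin{proof}[Proof of Theorem~\ref{thm:main} under {\rm(M2)}]
\emph{Step 1: the moment problem.}
Take $\psi_\ell$ from \eqref{eq:psi}, and fix $T'<T$ such that all $\psi_\ell$
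vanish after $T'$. We use controls that vanish after $T'$. Write
$\phi_j=\phi_{\lambda_j}$ and $\bH=H\times H$. An element of $\bH$ has the form
$X=\sum X_je_j$ with $X_j\in\R^2$. Define $\Gamma:L^2(0,T';H)\to\bH$ and
$Y\in\bH$ by
\[
(\Gamma f)_j=\int_0^{T'}\langle\chi_{\omega(t)}f(t),e_j\rangle\,\phi_j(t)\,dt,
\qquad Y_j=-u_{0,j}\,\phi_j(0).
\]
The $\phi_j$ are uniformly bounded on $[0,T']$, so $\Gamma$ is bounded and
$\|Y\|\le C\|u_0\|$. By \eqref{eq:dual}, the two final conditions in
\eqref{eq:goal} are equivalent to $\Gamma f=Y$. The adjoint of $\Gamma$ is
\[
\Gamma^*X=\chi_{\omega(\cdot)}\varphi_X,\qquad
\varphi_X(t)=\sum_j\big(\phi_j(t)\cdot X_j\big)e_j\in C([0,T'];H).
\]

\emph{Step 2: the range of $\Gamma$ is closed.}
Define $S:L^2(0,T';H)\to\bH$ by
\[
S\varphi=\sum_\ell\theta_\ell\int_0^{T'}b\,\psi_\ell\,\varphi\,dt .
\]
By Lemma~\ref{lem:cut}, $\theta_\ell(x)\psi_\ell(t)=0$ for $x\notin\omega(t)$.
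Since $\sum\theta_\ell=1$, we obtain
\[
S\Gamma^*X=S\varphi_X=X+\cK X,\qquad \cK=\sum_\ell\theta_\ell D_\ell,
\]
where $D_\ell$ multiplies $X_j$ by the matrix
$\int b\,\psi_\ell\phi_j^\top dt-\mathrm{Id}$. These matrices tend to $0$ as
$j\to\infty$, by Lemma~\ref{lem:scalar} and \eqref{eq:psi}. If $\Pi_J$ is the
projection onto the first $J$ modes, it follows that
\begin{equation}\label{eq:tail}
\cK(I-\Pi_J)\to0\quad\text{in operator norm, both on $\bH$ and on $D(A)^2$.}
\end{equation}
In particular $\cK$ is compact, and $\Gamma S^*=I+\cK^*$ is a Fredholm operator.
The range of $\Gamma$ therefore contains a closed subspace of finite
codimension. Hence it is closed and equals $\cN^\perp$, where
$\cN=\ker\Gamma^*$ is finite-dimensional.

\emph{Step 3: $Y$ is orthogonal to $\cN$.}
For $X\in\cN$ we have $X+\cK X=0$, that is,
\[
\big(I+\cK(I-\Pi_J)\big)X=-\cK\Pi_JX\in D(A)^2 .
\]
By \eqref{eq:tail}, for large $J$ the operator on the left is invertible on
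both $\bH$ and $D(A)^2$. So $X\in D(A)^2$. Now $\varphi_{AX}(t)=A\varphi_X(t)$,
and $A$ is a differential operator. As $\varphi_X(t)$ vanishes on the open
interval $\omega(t)$, so does $\varphi_{AX}(t)$. Thus $A\cN\subset\cN$.

Since $A$ is symmetric, $\cN$ has a basis of eigenvectors of $A$. Let $X$ be one
of them. For almost every $t<T'$, the function $\varphi_X(t)$ lies in an
eigenspace of $A$ and vanishes on $\omega(t)$, so it is zero. By continuity
$\varphi_X(0)=0$, and
\[
\langle Y,X\rangle=-\langle u_0,\varphi_X(0)\rangle=0 .
\]
Hence $Y$ lies in the range of $\Gamma$. This range is closed, so the solution
of $\Gamma f=Y$ of least norm satisfies $\|f\|\le C\|Y\|\le C\|u_0\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:an}]
If $k\equiv0$, replace it by $1$, which only adds a requirement. Let $d\ge0$ be
the order of vanishing of $k$ at $0$, and put
\[
p(t)=\frac{\partial_s^dM(t,0)}{k^{(d)}(0)},\qquad M_1(t,s)=M(t,s)-p(t)k(s).
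\]
If $M_1\equiv0$, then (M1) holds with $r=1$. Otherwise, by analyticity, there is
a least $n$ for which $m:=(-1)^n\partial_t^nM_1(T,\cdot)/n!$ is not identically
zero. By Taylor's formula, $N=M_1/(T-t)^n$ is bounded and tends to $m$ as
$t\to T$. Since $\partial_s^dM_1(t,0)=0$ for all $t$, we have
$m^{(d)}(0)=0\ne k^{(d)}(0)$. So $k$ and $m$ are linearly independent. Being
analytic, they are locally independent, and (M2) holds.
\end{proof}

\section{Obstructions to Controllability}\label{sec:no}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Suppose that $u$ solves $(P_i)$ with $u(T)=0$. Multiplying the equation by a
Lipschitz function $\kappa(t)$ and integrating in time gives
\begin{equation}\label{eq:int}
\kappa(0)u_0+A\int_0^T\kappa bu\,dt+\int_0^T\kappa f\chi_{\omega(t)}\,dt=y,
\end{equation}
where $y=\int_0^T(\kappa\cM u-\kappa'u)\,dt$ satisfies
$\|y\|_V\le C\|u\|_W$.

(i) Suppose that $\operatorname{ess\,inf}\tau=0$. Choose sets $Z_j\subset(0,1)$
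with $0<|Z_j|<1/j$ on which $\tau\le1/j$. Take $u_0$ of norm $1$ vanishing
outside $Z_j$, and let $f$ satisfy \eqref{eq:goal}. With $\kappa=k/b$, the
second term of \eqref{eq:int} vanishes. Restrict \eqref{eq:int} to $Z_j$. The
Cauchy--Schwarz inequality in $t$ and Lemma~\ref{lem:compact} give
\[
|\kappa(0)|\le\frac{\|f\|_{L^2(0,T;H)}}{b_0\sqrt j}
+\|y\|_V\Big(\int_{Z_j}g\,dx\Big)^{1/2}.
\]
The norms of $f$ and $y$ are bounded independently of $j$, so the right side
tends to $0$. This contradicts $k(0)=\widetilde M(T)\ne0$.

If $\omega(t)\subset\subset(0,1)$ for all $t$, then $\chi_{\omega(t)}(x)\to0$ as
$x\to0$ for each $t$. By dominated convergence, $\tau(x)\to0$ as $x\to0$.

(ii) Choose a smooth $\kappa$ with $\kappa(0)=1$ and $\kappa=0$ on
$[T/8,\infty)$, and let $M(t,s)=\kappa(s)$. The interval $J=(1/4,3/4)$ does not
meet $\omega(t)$ for $t\le T/8$ or $t\ge7T/8$. Suppose that $u(T)=0$, continue
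the solution beyond $T$ with zero control, and put $h=\int_0^T\kappa u\,dt$.
Then
\[
u_t-Au=-h(x)\qquad\text{in }(7T/8,2T)\times J .
\]
In this rectangle $u_t$ solves a homogeneous parabolic equation with smooth,
nondegenerate coefficients, so it is smooth. Hence $u(t)=\int_T^tu_t\,ds$ is
smooth there, and $h$ is smooth in $J$. On $J$, identity \eqref{eq:int} reads
$u_0=y-Ah$. So $u_0\in H^1_{\rm loc}(J)$, which fails for some $u_0\in H$.
\end{proof}

\section{Appendix: The Scalar Adjoint Equation}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Only large $\lambda$ matter; for the others, take any basis. Constants below do
not depend on $\lambda\ge1$. Put
\[
E(t)=e^{-\lambda\int_t^Tb},\qquad
\mu(t)=\frac{E(t)}{\int_0^T(T-s)^nE(s)\,ds},
\]
and define two operators on $L^\infty(0,T)$ by
\begin{align*}
GF(t)&=\int_t^Te^{-\lambda\int_t^sb}F(s)\,ds,\\
R\varphi(t)&=-k(t)\int_0^tp\varphi\,ds+\int_t^T(T-s)^nN(s,t)\varphi(s)\,ds .
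\end{align*}
We use the norm $|F|_w=\|wF\|_\infty$, where $w(t)=(T-t+1/\lambda)^n$.

\emph{Estimates.} The weight $w$ is nonincreasing, satisfies
$(T-t)^n\le w(t)\le(T+1)^n$, and obeys $w(t)\le(1+\lambda(s-t))^nw(s)$ for
$s\ge t$. Consequently
\begin{equation}\label{eq:RG}
|R\varphi|_w\le C\int_0^Tw|\varphi|\,dt,\qquad
|GF|_w\le\frac{|F|_w}{\lambda}\int_0^\infty(1+\xi)^ne^{-b_0\xi}\,d\xi .
\end{equation}
Since $b\le b_1$, the denominator of $\mu$ is at least $c\lambda^{-n-1}$. Hence
\[
0\le\mu(t)\le C\lambda^{n+1}e^{-b_0\lambda(T-t)} .
\]
It follows that $\int_0^Tw\mu\,dt\le C$, so $|R\mu|_w\le C$. It also follows
that $\lambda\mu\to0$ uniformly on $[0,T']$ for each $T'<T$. The probability
measures $(T-s)^n\mu(s)\,ds$ therefore concentrate at $T$, and (M2) gives
$R\mu(t)\to m(t)$ for almost every $t$.

\emph{The basis.} By \eqref{eq:RG}, the operator $RG$ has norm $O(1/\lambda)$.
For large $\lambda$ and $(c_1,c_2)\in\{(1,0),(0,1)\}$, a Neumann series thus
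solves
\[
F+RGF=c_1k+c_2R\mu,
\]
with $|F|_w\le C$ and $|F-c_1k-c_2R\mu|_w\le C/\lambda$. Set
\[
\varphi=c_2\mu-GF,\qquad z=c_1-\int_0^Tp\varphi\,dt .
\]
Then $\varphi'=\lambda b\varphi+F$ and $F=c_1k+R\varphi$. By (M2), this is
\eqref{eq:adj}. The two solutions so obtained are independent, because
$c_1=z+\int_0^Tp\varphi\,dt$ and $c_2=\varphi(T)/\mu(T)$.

\emph{The limit.} On $[0,T']$ we have $w\ge(T-T')^n$. There, $\lambda\varphi$ is
bounded by \eqref{eq:RG}, while $F$ is bounded and tends to $c_1k+c_2m$ almost
everywhere. In particular $\varphi\to0$ uniformly on $[0,T']$, so
\[
-\lambda b\varphi=F-\varphi'\longrightarrow c_1k+c_2m
\]
in the sense of distributions. The two pairs $-\lambda(\varphi,z)$ form the
required basis.
\end{proof}

\end{document}
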